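# Limits of Partial Server Pooling with Limited Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mete, Manjunath, Nair and Prabhu showed that two providers using cancel-on-complete redundancy both gain from full pooling when every job is copied to all eligible servers. We determine how much of this gain survives when a job is copied to only $d$ eligible servers, chosen uniformly at random. Servers are FCFS, replica sizes are i.i.d. exponential, per-server loads are fixed, and $d\ge2$ is at most half the size of the smallest provider. For any fixed number of providers, an agreement that harms nobody reduces the mean response time of a provider with $N_i$ servers by a fraction at most $O(d/N_i)$. This order is attained. For two providers of comparable size and unequal loads, such an agreement shares only $O(d)$ servers. If in addition $d$ is fixed and the providers are large, every nontrivial sharing configuration harms one of them, so the Pareto-frontier is empty. The main tool is a lower bound on the vector of mean response times that holds for arbitrary static sampling of $d$ servers.

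## I. Introduction

Independent service providers can often improve their quality of service by pooling servers. When no payments pass between them, an agreement is viable only if each provider's own jobs benefit. Mete et al. [1] studied this problem for redundancy systems, in which copies of a job are queued at several servers. Under cancel-on-complete (c.o.c.) replication, they found that full pooling is the only Pareto-optimal configuration for two providers, whatever their loads.

In that model a job is copied to every server that can process it. Large systems use few copies, and this changes the incentives. Consider two providers with $M$ servers each and per-server loads $0.5$ and $0.6$. With full replication, their mean response times are $1/(0.5M)$ and $1/(0.4M)$, and pooling reduces both to $1/(0.9M)$. With two copies per job and $M$ large, the standalone values are about $0.77$ and $0.88$, while full pooling gives $0.82$. The first provider will refuse.

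Partial pooling was designed for such situations. It always offers a mutually beneficial configuration for two Erlang loss systems [2], and for two single-server cancel-on-start providers [1]. We show that in the example above it offers none once $M$ is large. More generally, we answer two questions. How much can providers gain with $d$ replicas per job? How many servers can they agree to share?

Section II describes the model. Section III gives a lower bound on the mean response times achievable under any static choice of $d$ servers per job. Section IV applies it to partial pooling, obtaining the sharp order of the gains and the emptiness of the Pareto-frontier. Section V discusses biased sampling, related work and open problems. The longer proofs are in the appendices.

## II. System Model

There are $n$ providers. Provider $P_i$ owns $N_i$ unit-rate FCFS servers, and $N=\sum_iN_i$. Its jobs arrive as an independent Poisson process of rate $\lambda_i=\rho_iN_i$, where $\rho_i\in(0,1)$ is the load *per server*. Each job sends copies to $d\ge2$ distinct servers. All copies have independent exponential sizes with mean one. When one copy completes, the others are cancelled.

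### A. Partial sharing policy

As in [1], a configuration $k=(k_1,\dots,k_n)$ places $k_i\in\{0,\dots,N_i\}$ servers of $P_i$ in a common pool. The eligible set $E_i$ of $P_i$ consists of its own servers and the common pool, and $M_i=|E_i|\ge N_i$. A job of $P_i$ selects a uniformly random $d$-subset of $E_i$. We write $D_i(k)$ for its stationary mean response time and consider only stable configurations.

The standalone system is the redundancy-$d$ system of [3]. With $M$ servers and load $\rho$, its mean response time is [3], [4, Eq. (17)]

$$
D^{\rm s}(M,\rho)=\frac1M\sum_{j=1}^M\frac{v_j(M)}{1-\rho v_j(M)},\qquad v_j(M)=\frac{\binom{j-1}{d-1}}{\binom{M-1}{d-1}}. \tag{1}
$$

As $M\to\infty$ this tends to

$$
\tau(\rho)=\int_0^1\frac{u^{d-1}}{1-\rho u^{d-1}}\,\mathrm du .
$$

The function $\tau$ is increasing and convex, with $\tau(0)=1/d$ and $\tau(1-)=\infty$. Its derivative satisfies

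$$
\frac1{2d-1}\le\tau'(\rho)\le\frac1{(2d-1)(1-\rho)^2}. \tag{2}
$$

The numbers $v_j(M)$ have average $1/d$ and satisfy $v_j(M)\le(j/M)^{d-1}$. Comparing (1) with a Riemann sum therefore gives

$$
\frac1d\le D_i(0)\le\frac1{d(1-\rho_i)},\qquad D_i(0)\le\tau(\rho_i)+\frac1{N_i(1-\rho_i)}. \tag{3}
$$

### B. Pareto-frontier

Call $k$ *acceptable* if $D_i(k)\le D_i(0)$ for all $i$. Following [1], $k$ is *Pareto-optimal* if all these inequalities are strict and no other configuration dominates $k$. The Pareto-frontier is the set of such configurations. As in [1], *time-sharing* between configurations means taking a convex combination of their performance vectors.

## III. A Lower Bound for Cancel-on-Complete Replication

In this section the sampling rule is arbitrary but static. Jobs of class $i$ that select the $d$-set $S$ arrive at rate $\lambda_{i,S}$. Put

$$
\lambda_i=\sum_S\lambda_{i,S},\quad \lambda_S=\sum_i\lambda_{i,S},\quad \Lambda=\sum_S\lambda_S,\quad \ell_{i,s}=\sum_{S\ni s}\lambda_{i,S},\quad \ell_s=\sum_i\ell_{i,s}.
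$$

The system is stable exactly when $\sum_{S\subseteq B}\lambda_S<|B|$ for every nonempty set $B$ of servers [4]. Let $p_s$ be the probability that server $s$ is idle. A superscript $-s$ refers to the system obtained by deleting $s$ and all jobs that select it.

### A. Performance characterization

We first put the recursion of Bonald, Comte and Mathieu [4] in integral form. Let

$$
Z=\int_{\mathbb R_+^N}\exp\Big(-\sum_sy_s+\sum_S\lambda_S\min_{s\in S}y_s\Big)\mathrm dy .
$$

When $Z<\infty$, let $Y$ be a random vector whose density is the integrand divided by $Z$. For a nonempty set $R$ of servers, define

$$
T_R=\min_{s\in R}Y_s,\qquad F_R(t)=\mathbb P(T_R>t),\qquad D_R=\mathbb E T_R .
$$

**Lemma 1.** *$Z$ is finite exactly when the system is stable. In that case:*

1. *A job that selects $S$ has mean response time $D_S$.*
2. *$p_s=Z^{-s}/Z$ and $\sum_sp_s=N-\Lambda$. Also $p_s\ge e^{-L_s}$, where $L_s=\sum_{S\ni s}\lambda_SD_S$.*
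3. *$\sum_{s\notin R}p_s(D_R-D_R^{-s})\le1$.*
4. *$F_R(t)\ge e^{-|R|t}$. For $s\notin R$, the function $K_{R,s}(t,y)=\mathbb P(T_R>t\mid Y_s=y)$ is nondecreasing in $y$, and $K_{R,s}(t,0)=F_R^{-s}(t)$.*

The proof is in Appendix A.

### B. Achievable mean response times

Define $\beta(r)=1/(r^2\tau'(r))$ and

$$
\mathcal E=8\sum_{|R|=d-1}\ \max_{s\notin R}\ \frac{\lambda_{R\cup\{s\}}}{p_s}\Big(1+\frac d{\ell_s}\Big).
$$

**Theorem 1.** *Consider a stable system with $\ell_s>0$ for all $s$, and let $D_i$ be the mean response time of class $i$. For any $r_1,\dots,r_n\in(0,1)$,*

$$
\sum_i\lambda_i\Big[\frac1{r_i}+\beta(r_i)\big(\tau(r_i)-D_i\big)\Big]\le N+\mathcal E. \tag{4}
$$

*For two classes, the right side may be reduced by*

$$
\Gamma=\frac{(1-\max_ir_i)(r_1-r_2)^2}{60\,d}\sum_s\min(\ell_{1,s},\ell_{2,s}).
$$

The proof is in Appendix B.

**Remark 1.** Choosing $r_i=\tau^{-1}(D_i)$ gives

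$$
\sum_i\frac{\lambda_i}{\tau^{-1}(D_i)}\le N+\mathcal E .
$$

The $i$th term is the number of private servers that class $i$ would need to achieve $D_i$ under the large-system formula $\tau$. In this sense, no static sampling rule does better than a partition of $N+\mathcal E$ servers among the classes.

For partial pooling, $\mathcal E$ does not grow with the number of servers.

**Lemma 2.** *In the model of Section II, suppose that $d\le\min_iN_i/2$ and that $D_i(k)\le\kappa/d$ for all $i$, where $\kappa\ge1$. Then $\mathcal E\le32\,n\,d\,e^{1+4n^2\kappa^2}$.*

The proof is in Appendix C.

## IV. Partial Pooling with Limited Redundancy

Throughout this section, $2\le d\le\min_iN_i/2$. Define the weighted change in response times

$$
W(k)=\sum_iw_iN_i\big(D_i(k)-D_i(0)\big),\qquad w_i=\frac1{d\rho_i\tau'(\rho_i)} .
$$

By (2), $(1-\rho_i)^2\le w_i\le2/\rho_i$. Apply Theorem 1 with $r_i=\rho_i$, so that $\sum_i\lambda_i/r_i=N$ and $\lambda_i\beta(\rho_i)=d\,w_iN_i$. Together with (3) and Lemma 2, this gives

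$$
d\,W(k)\ge\Gamma-C_\kappa d\qquad\text{whenever }\max_iD_i(k)\le\kappa/d. \tag{5}
$$

Here $C_\kappa$ depends only on $\kappa$, $n$ and the loads, and we set $\Gamma=0$ if $n\ne2$.

### A. Gains from pooling

**Theorem 2.** *Let $2\le d\le\min_iN_i/2$.*

1. *There is a constant $C$, depending only on $n$ and the loads, such that every acceptable $k$ satisfies, for all $i$,*
$$
D_i(k)\ \ge\ D_i(0)-\frac C{N_i}\ \ge\ \Big(1-\frac{Cd}{N_i}\Big)D_i(0).
$$
2. *For two providers with $M$ servers each and equal loads $\rho$, full pooling gives*
$$
D_i(0,0)-D_i(M,M)\ \ge\ \frac\rho{18M}\ \ge\ \frac{\rho(1-\rho)\,d}{18M}\,D_i(0,0).
$$

*Proof.* 1) By (3), an acceptable $k$ satisfies the condition in (5) with $\kappa=\max_i(1-\rho_i)^{-1}$. Hence $W(k)\ge-C_\kappa$. Every term of $W(k)$ is nonpositive, so each term is at least $-C_\kappa$. The second inequality uses $D_i(0)\ge1/d$.

2) We use the classical reverse martingale property of U-statistics. Let $U_0,U_1,\dots$ be i.i.d. uniform. Let $\hat v_M$ be the fraction of $(d-1)$-subsets $R$ of $\{1,\dots,M-1\}$ with $\max_{j\in R}U_j<U_0$. The rank of $U_0$ is uniform, so (1) reads

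$$
D^{\rm s}(M,\rho)=\mathbb E\frac{\hat v_M}{1-\rho\hat v_M}.
$$

By symmetry, $\mathbb E[\hat v_M\mid\hat v_{2M}]=\hat v_{2M}$. The function $v/(1-\rho v)-\rho v^2$ is convex on $[0,1]$. Jensen's inequality thus gives

$$
D^{\rm s}(M,\rho)-D^{\rm s}(2M,\rho)\ge\rho\,\big(\mathbb E\hat v_M^2-\mathbb E\hat v_{2M}^2\big).
$$

We have $\mathbb E\hat v_M^2=\mathbb E(2d-1-J_M)^{-1}$, where $J_M$ is the overlap of two independent uniform $(d-1)$-subsets of an $(M-1)$-set. This hypergeometric variable has mean $(d-1)^2/(M-1)$ and is stochastically decreasing in $M$. The function $j\mapsto(2d-1-j)^{-1}$ has slope at least $(2d-1)^{-2}$. Therefore

$$
\mathbb E\hat v_M^2-\mathbb E\hat v_{2M}^2\ge\Big(\frac{d-1}{2d-1}\Big)^2\Big(\frac1{M-1}-\frac1{2M-1}\Big)\ge\frac1{18M}.
$$

The remaining inequality follows from (3). ∎

Thus the constant-factor improvements found in [1] require a number of replicas proportional to the provider's size.

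### B. Pareto-frontier for two providers with unequal loads

When the loads differ, each shared server adds to the term $\Gamma$ in (5). This rules out large common pools. For small pools we need the following fact, proved in Appendix D.

**Lemma 3.** *Let $n=2$, and fix $d$ and the loads. There are linear functions $A_1,A_2:\mathbb R^2\to\mathbb R$ with the following property. As $\min(N_1,N_2)\to\infty$, each fixed configuration $k$ is eventually stable, and $N_i(D_i(k)-D_i(0))\to A_i(k)$.*

**Theorem 3.** *Let $n=2$, $\rho_1\ne\rho_2$, and $N_1,N_2\ge\sigma N$ for a fixed $\sigma>0$.*

1. *There is $C=C(\rho_1,\rho_2,\sigma)$ such that, for $2\le d\le\min_iN_i/2$, every acceptable configuration has $k_1+k_2\le Cd$.*
2. *For each fixed $d\ge2$ and all sufficiently large $N$, every stable $k\ne0$ has $W(k)>0$, and so strictly harms a provider. The Pareto-frontier is empty, even if time-sharing is allowed.*

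*Proof.* A common server has $\ell_{i,s}=\lambda_id/M_i\ge\rho_i\sigma d$ for both classes. Hence $\Gamma\ge\gamma\,(k_1+k_2)$ for some $\gamma=\gamma(\rho_1,\rho_2,\sigma)>0$.

Suppose $W(k)\le0$. Then $w_iN_iD_i(k)\le\sum_jw_jN_jD_j(0)$. By (3), $D_i(k)\le\kappa/d$ for some $\kappa=\kappa(\rho_1,\rho_2,\sigma)$, which we take larger than $\max_i(1-\rho_i)^{-1}$. Now (5) gives $k_1+k_2\le C_\kappa d/\gamma$. This proves the first statement.

For fixed $d$, only finitely many $k\ne0$ remain. By Lemma 3, $W(k)\to A(k)$, where $A=w_1A_1+w_2A_2$ is linear. For each positive integer $m$, Lemma 3 and (3) also show that $mk$ eventually satisfies the condition in (5), with the same $\kappa$. Passing to the limit,

$$
d\,mA(k)\ge\gamma m(k_1+k_2)-C_\kappa d .
$$

Dividing by $m$ and letting $m\to\infty$ gives $A(k)\ge\gamma(k_1+k_2)/d>0$. So $W(k)>0$ for the remaining configurations once $N$ is large.

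Under time-sharing, the average of $W$ is then nonnegative. It would be negative if both providers gained. ∎

The Pareto-optimal configurations identified in [1] and [2] all have one provider sharing all its servers. Under the assumptions of Theorem 3, such a configuration can be acceptable only if $d\ge\sigma N/C$.

## V. Discussions

### A. Biased sampling

Providers might favor their own servers instead of sampling uniformly. Suppose the servers form pools, each of size at least $\max(2d,\sigma N)$, and the rates $\lambda_S$ are invariant under permutations within each pool. Delete any pool that receives no traffic, which only strengthens (4).

If all $D_i\le\kappa/d$, then $\sum_sL_s=d\sum_i\lambda_iD_i\le\kappa N$. By symmetry, $L_s\le\kappa/\sigma$ and $\ell_s\le d/\sigma$. For a pool $P$ whose servers have $\ell_s=\ell$,

$$
\sum_R\max_{s\in P\setminus R}\lambda_{R\cup\{s\}}\le\frac{|P|\,\ell}{|P|-d+1}\le2\ell .
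$$

There are at most $1/\sigma$ pools, so $\mathcal E\le32\,d\,e^{\kappa/\sigma}/\sigma^2$. The first statement of Theorem 2 therefore holds for every such rule, with $C$ depending also on $\sigma$.

### B. Related work

The closest work is that of Mete et al. [1], from which the sharing policy and the Pareto-frontier are taken. Whether their results extend to other values of $d$ is asked in an unprinted comment in the arXiv source of that paper. Their bargaining viewpoint comes from Nandigam et al. [2].

Gardner et al. [3] analyzed redundancy-$d$ for a single provider. The curves $b_r$ in Appendix B are their large-system solution in different variables. Bonald et al. [4] gave exact recursions for arbitrary assignment graphs, and the first three parts of Lemma 1 are essentially restatements of these. Positive dependence has been used before to bound delays in parallel server systems, for example by Shah et al. [5].

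Cardinaels et al. [6] compare uniform and non-uniform sampling for $d=2$, with results for four-server systems and in light traffic. Their comparisons concern the total number of jobs. A bound on the total cannot exclude mutual gains when loads differ, because balancing the loads does reduce the total. Theorem 1 instead constrains the whole vector of class response times.

### C. Future work

The constants above are far from optimal, and the size threshold in Theorem 3 is not explicit. Emptiness of the Pareto-frontier is proved only for fixed $d$. It remains open whether it holds for all $d$ up to a small multiple of $N$, and whether (4) holds with $\mathcal E=0$. The results do not cover provider-dependent values of $d$, priority scheduling, cancel-on-start replication, or the waiting probability metric.

## Appendix A: Proof of Lemma 1

We use three facts from [4, Theorem 1, Eq. (8) and Proposition 3]. If $\hat Z$ is the reciprocal of the probability that a stable system is empty, then:

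- $(N-\Lambda)\hat Z=\sum_s\hat Z^{-s}$;
- $p_s=\hat Z^{-s}/\hat Z$;
- the mean number of jobs with server set $S$ is $\lambda_S\,\partial\log\hat Z/\partial\lambda_S$.

Split the integral $Z$ according to the index $s$ and value $t$ of the smallest coordinate, and subtract $t$ from every coordinate. This gives

$$
Z=\sum_sZ^{-s}\int_0^\infty e^{-(N-\Lambda)t}\,\mathrm dt. \tag{6}
$$

Induction on $N$ yields the finiteness criterion and $Z=\hat Z$. Little's law now gives statement 1, and the two identities in statement 2 follow as well. Moreover, $Z^{-s}/Z=\mathbb E\exp(-\sum_{S\ni s}\lambda_ST_S)\ge e^{-L_s}$ by Jensen's inequality.

The decomposition (6) also describes $Y$. Its minimum is exponential with rate $N-\Lambda$ and is attained at $s$ with probability $p_s/(N-\Lambda)$. Given $s$ and the minimum, the excesses of the other coordinates are distributed as $Y^{-s}$. Hence

$$
(N-\Lambda)D_R=1+\sum_{s\notin R}p_sD_R^{-s}.
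$$

Since $N-\Lambda\ge\sum_{s\notin R}p_s$, statement 3 follows.

The density of $Y$ relative to independent unit exponentials is nondecreasing. Harris's inequality therefore gives $F_R(t)\ge e^{-|R|t}$. The minimum is supermodular, so the positive continuous density $g$ of $Y$ satisfies $g(y\vee y')g(y\wedge y')\ge g(y)g(y')$. For such a density, the conditional expectation of a bounded nondecreasing function given $Y_s=y$ is nondecreasing in $y$ [7]. Finally, conditioning on $Y_s=0$ gives the law of $Y^{-s}$. ∎

## Appendix B: Proof of Theorem 1

At each $t$ we assign every server a load $z_s(t)$, namely that of the large symmetric system with the same hazard rate. We bound the left side of (4) by an integral involving these loads, and then bound that integral with a potential function.

### A. Server quantities

Let $f_s$ be the density of $Y_s$, and put

$$
u_s(t)=\mathbb P(Y_s>t),\qquad h_s=f_s/u_s,\qquad X_s=u_s-f_s .
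$$

Then $f_s(0)=p_s$. For $s\in S$ and $R=S\setminus\{s\}$, define

$$
a_{S,s}(t)=\lambda_Su_s(t)K_{R,s}(t,t),\qquad \delta_{S,s}=\lambda_SF_S-a_{S,s}.
$$

Let $a_s$ and $\delta_s$ be the sums of these over $S\ni s$. Let $a_{i,s}$ be $a_s$ with $\lambda_{i,S}$ in place of $\lambda_S$. By Lemma 1(4), $a_{i,s}(t)\ge\ell_{i,s}e^{-td}$.

Differentiating under the integral sign gives

$$
f_s'=-f_s+h_sa_s,\qquad X_s'=-h_sa_s,\qquad -\lambda_SF_S'=\sum_{s\in S}h_sa_{S,s}. \tag{7}
$$

Both $f_s$ and $f_s'$ are integrable, so $f_s$ and $X_s$ vanish at infinity. Thus

$$
X_s(t)=\int_t^\infty h_sa_s\ \le\ \sum_{S\ni s}\lambda_SF_S(t). \tag{8}
$$

For $y\ge t$, (7) gives $f_s(y)\ge f_s(t)e^{-(y-t)}$, and Lemma 1(4) gives $h_s(y)a_s(y)\ge f_s(y)\ell_se^{-(d-1)y}$. Hence

$$
X_s(t)\ge(\ell_s/d)\,e^{-(d-1)t}f_s(t). \tag{9}
$$

In particular, $0<h_s<1$.

Next, $\delta_{S,s}(t)=\lambda_S\int_t^\infty f_s(y)[K_{R,s}(t,y)-K_{R,s}(t,t)]\,\mathrm dy$. By the monotonicity of $K_{R,s}$,

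$$
0\le\delta_{S,s}(t)\le\lambda_S\int_0^\infty f_s(y)[K_{R,s}(t,y)-K_{R,s}(t,0)]\,\mathrm dy=\lambda_S\big(F_R(t)-F_R^{-s}(t)\big).
$$

Integrate over $t$, group the pairs $(S,s)$ by $R$, and apply Lemma 1(3). This yields

$$
8\sum_s\Big(1+\frac d{\ell_s}\Big)\int_0^\infty\delta_s\,\mathrm dt\le\mathcal E. \tag{10}
$$

### B. Reference functions

Put $q(b)=b(1-b)\tau'(b)$. The expansion $\tau(b)=\sum_{j\ge0}b^j/(j(d-1)+d)$ gives

$$
(d-1)q(b)=1-d(1-b)\tau(b). \tag{11}
$$

For $v\in[0,1]$, the ratio $(1-b)/(1-bv)$ is nonincreasing in $b$. Hence both $(1-b)\tau(b)$ and $(1-b)^2\tau'(b)=q(b)(1-b)/b$ are nonincreasing. Together with (11), these two facts give

$$
0\le\chi(b):=b(1-b)\,q'(b)/q(b)\le1 .
$$

Write $\partial^*=z(1-z)\,\partial/\partial z$. Since $\beta(z)=(1-z)/(zq(z))$, we have $\partial^*\beta=-(1+\chi)\beta$. Also $\beta(1-)=0$. So $\mu(\mathrm dr)=-\beta'(r)\,\mathrm dr$ is a positive measure with $\mu((z,1))=\beta(z)$. By Tonelli's theorem,

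$$
\int_z^1\big(\tau(r)-\tau(z)\big)\mu(\mathrm dr)=\int_z^1\beta(r)\tau'(r)\,\mathrm dr=\frac1z-1. \tag{12}
$$

For $r\in(0,1)$ let

$$
b_r(t)=\frac r{r+(1-r)e^{(d-1)t}},\qquad x_r(t)=\tau(b_r(t)).
$$

Then $\partial^*b_z=b_z(1-b_z)$ and, by (11),

$$
\partial_tx_r=-(d-1)q(b_r)=d(1-b_r)x_r-1. \tag{13}
$$

Define four nonnegative functions of $(t,z)$:

$$
\begin{aligned}
V&=\int_z^1(x_r-x_z)\,\mu(\mathrm dr), &\psi&=\int_z^1x_r(b_r-b_z)\,\mu(\mathrm dr),\\
\omega&=\frac1d\int_z^1\big[q(b_z)+(d-1)q(b_r)\big]\mu(\mathrm dr), &\Omega&=\int_0^t\omega(t',z)\,\mathrm dt' .
\end{aligned}
$$

The two forms of (13), together with $\partial^*V=-\beta(z)q(b_z)$, give

$$
\psi=(1-b_z)V-\tfrac1d\partial_tV,\qquad \omega=-\tfrac1d\partial_tV-\partial^*V. \tag{14}
$$

Differentiating $\omega$ gives

$$
\partial^*\omega=-\beta(z)q(b_z)\Big[1+\chi(z)-\frac{\chi(b_z)}d\Big].
$$

The bracket lies in $[0,2]$. In particular, *$\Omega$ is nonincreasing in $z$*.

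By (13), $\int_0^\infty q(b_r)\,\mathrm dt=(\tau(r)-\tau(0))/(d-1)$. By convexity of $\tau$, $\beta(z)(\tau(z)-\tau(0))\le1/z$. Using also (12), we obtain

$$
|\partial^*\Omega|\le\frac2{(d-1)z},\qquad \Omega\le\frac{\beta(z)(\tau(z)-\tau(0))}{d-1}+\frac{1/z-1}d\le\frac2{(d-1)z}.
$$

Consequently,

$$
d\,\big(\Omega+|\partial^*\Omega|\big)\le8/z. \tag{15}
$$

### C. The potential function

Define $z_s(t)\in(0,1)$ by $b_{z_s(t)}(t)=1-h_s(t)$. Equivalently,

$$
\frac{z_s}{1-z_s}=e^{(d-1)t}\,\frac{X_s}{f_s}.
$$

Put $g_s=d\,X_s-a_s$. Then (9) and (7) give

$$
\frac1{z_s}\le1+\frac d{\ell_s},\qquad \Big(\log\frac{z_s}{1-z_s}\Big)'=\frac{g_s}{X_s}\le d. \tag{16}
$$

A subscript $s$ on $V,\psi,\omega$ or $\Omega$ denotes evaluation at $(t,z_s(t))$. Consider

$$
\Pi(t)=\sum_s\Big[X_sV_s+\Omega_s\Big(d\,X_s-\sum_{S\ni s}\lambda_SF_S\Big)\Big].
$$

The factor multiplying $\Omega_s$ equals $g_s-\delta_s$.

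At $t=0$ we have $\Omega_s=0$ and $z_s=X_s=1-p_s$. Hence (12) gives $\Pi(0)=\sum_sp_s=N-\Lambda$. By (15) and (16), each $\Omega_s$ is bounded in $t$. Since $X_sV_s\ge0$, it follows that $\liminf_{t\to\infty}\Pi(t)\ge0$.

Using $X_s=(a_s+g_s)/d$ with (7), (14) and (16),

$$
(X_sV_s)'=-h_sa_sV_s+X_s(\partial_tV)_s+g_s(\partial^*V)_s=-a_s\psi_s-g_s\omega_s .
$$

Therefore

$$
\Pi'=\sum_s\Big[-a_s\psi_s-\omega_s\delta_s+(\partial^*\Omega)_s\frac{g_s(g_s-\delta_s)}{X_s}\Big]+\sum_s\Omega_s(g_s-\delta_s)' . \tag{17}
$$

The second term in the bracket is nonpositive. Since $\partial^*\Omega\le0$ and $g_s/X_s\le d$, the third is at most $d\,|\partial^*\Omega|_s\,\delta_s$.

By (7), the last sum in (17) equals

$$
\sum_S\Big[\Big(\sum_{s\in S}\Omega_s\Big)\Big(\sum_{s\in S}h_sa_{S,s}\Big)-d\sum_{s\in S}\Omega_sh_sa_{S,s}\Big].
$$

Substituting $a_{S,s}=\lambda_SF_S-\delta_{S,s}$ bounds this above by

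$$
\sum_S\lambda_SF_S\Big[\Big(\sum_{s\in S}\Omega_s\Big)\Big(\sum_{s\in S}h_s\Big)-d\sum_{s\in S}\Omega_sh_s\Big]+d\sum_s\Omega_s\delta_s .
$$

At a fixed $t$, a larger $h_s$ means a smaller $z_s$, and hence an $\Omega_s$ that is at least as large. Since $|S|=d$, each bracket is nonpositive by Chebyshev's sum inequality. With (15) and (16), we conclude that

$$
\Pi'\le-\sum_sa_s\psi_s+8\sum_s\Big(1+\frac d{\ell_s}\Big)\delta_s .
$$

Integrating and using (10),

$$
\sum_s\int_0^\infty a_s\psi_s\,\mathrm dt\le N-\Lambda+\mathcal E. \tag{18}
$$

### D. The response times

Integrate $(x_rF_S)'$ over $[0,\infty)$ and use (7) and (13). Since $\lambda_SF_S\ge a_{S,s}$,

$$
\begin{aligned}
\lambda_S\big(\tau(r)-D_S\big)&=\sum_{s\in S}\int_0^\infty x_r\big[h_sa_{S,s}-(1-b_r)\lambda_SF_S\big]\mathrm dt\\
&\le\sum_{s\in S}\int_0^\infty a_{S,s}\,x_r\,(b_r-b_{z_s})\,\mathrm dt .
\end{aligned}
$$

For $\lambda_S>0$, multiply by $\lambda_{i,S}/\lambda_S$ and integrate over $r\in(r_i,1)$ against $\mu$. Fubini's theorem applies because $x_r\le\tau(r)$, which is $\mu$-integrable there by (12). Summing over $S$ and $i$ gives

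$$
\sum_i\lambda_i\Big[\frac1{r_i}-1+\beta(r_i)\big(\tau(r_i)-D_i\big)\Big]\le\sum_s\int_0^\infty\Big(a_s\psi_s-\sum_ia_{i,s}\Theta_{i,s}\Big)\mathrm dt, \tag{19}
$$

where

$$
\Theta_{i,s}=\int_{z_s}^{r_i}x_r(b_r-b_{z_s})\,\mu(\mathrm dr).
$$

This oriented integral is nonnegative, since $b_r$ increases with $r$. Now (18) and (19) prove (4).

For two classes, assume $r_1<r_2$ and let $\bar r$ be their midpoint. For $t\le1/d$ we have $x_r\ge1/d$, $\partial_rb_r\ge1/e$ and $a_{i,s}\ge\ell_{i,s}/e$. By (2),

$$
-\beta'(r)\ge\frac{\beta(r)}{r(1-r)}\ge d\,(1-r).
$$

If $z_s\ge\bar r$, restrict the integral $\Theta_{1,s}$ to $[r_1,\bar r]$. Otherwise, restrict $\Theta_{2,s}$ to $[\bar r,r_2]$. On the chosen interval $|b_r-b_{z_s}|\ge|r-\bar r|/e$, so

$$
\max_i\Theta_{i,s}\ge\frac{(1-r_2)(r_2-r_1)^2}{8e}.
$$

Integrating over $t\in[0,1/d]$ and using $8e^2<60$ shows that the subtracted term in (19) is at least $\Gamma$. ∎

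## Appendix C: Proof of Lemma 2

We first bound $p_s$ from below. Fix $s\in E_i$ and let $m(t)$ be the number of servers $s'\in E_i$ with $Y_{s'}>t$. Set

$$
\phi(t)=\frac{\binom{m(t)}d}{\binom{M_i}d},\qquad \phi_s(t)=\mathbf 1\{Y_s>t\}\,\frac{\binom{m(t)-1}{d-1}}{\binom{M_i-1}{d-1}} .
$$

Then $D_i=\mathbb E\int\phi\,\mathrm dt$, and class $i$ contributes $\ell_{i,s}\,\mathbb E\int\phi_s\,\mathrm dt$ to $L_s$.

On $\{Y_s>t\}$ we have $\phi_s\le(m/M_i)^{d-1}$ and $\phi=\phi_s\,m/M_i$. Hence $\phi_s\le\phi^{1-1/d}\,\mathbf 1\{Y_s>t\}$, and Hölder's inequality gives

$$
\mathbb E\int_0^\infty\phi_s\,\mathrm dt\le D_i^{1-1/d}(\mathbb EY_s)^{1/d}.
$$

By (8), $\mathbb EY_s=1+\int X_s\,\mathrm dt\le1+L_s$. Also $\ell_{i,s}=\lambda_id/M_i\le d$. Summing over the classes that can use $s$,

$$
L_s\le n\,d\,(\kappa/d)^{1-1/d}(1+L_s)^{1/d}\le2n\kappa\sqrt{1+L_s}.
$$

Thus $L_s\le1+4n^2\kappa^2$. By Lemma 1(2), $p_s\ge p:=e^{-1-4n^2\kappa^2}$.

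Class $i$ places rate $\lambda_i/\binom{M_i}d$ on each $d$-subset of $E_i$, and $d/\ell_s\le M_i/\lambda_i$ for $s\in E_i$. Bounding the maximum in $\mathcal E$ class by class, and using $\lambda_i<M_i$ and $M_i\ge2d$,

$$
\mathcal E\le\frac8p\sum_i\frac{\binom{M_i}{d-1}}{\binom{M_i}d}(\lambda_i+M_i)=\frac{8d}p\sum_i\frac{\lambda_i+M_i}{M_i-d+1}\le\frac{32\,nd}p .\qquad∎
$$

## Appendix D: Proof of Lemma 3

Fix $k$ and let $c=k_1+k_2$. Constants in this appendix may depend on $d$, $k$ and the loads, locally uniformly in the loads. Regard $Z$ as a function of $(\rho_1,\rho_2)$. By Lemma 1, $N_iD_i(k)=\partial_{\rho_i}\log Z$ whenever $Z$ is finite.

*The dedicated pools.* Consider the $N_i-k_i$ dedicated servers of $P_i$, with only those jobs whose copies all go to them. Put

$$
\theta_i=\binom{N_i}d\Big/\binom{M_i}d=1-\frac{d\,k_{3-i}}{N_i}+O(N_i^{-2}),
$$

and note that $\theta_i\le1$. Iterating (6) shows that this subsystem has normalizing constant

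$$
Z_i=\prod_{l=1}^{N_i-k_i}\big(1-\rho_i\theta_iv_l(N_i)\big)^{-1}.
$$

It also shows that the coordinates of its vector $Y$, in decreasing order, can be realized as

$$
Y_{i,[j]}=\sum_{l=j}^{N_i-k_i}\frac{\xi_{i,l}}{l\,\big(1-\rho_i\theta_iv_l(N_i)\big)}, \tag{20}
$$

with independent unit exponentials $\xi_{i,l}$. Comparing with (1) and expanding in $\theta_i$,

$$
\partial_{\rho_i}\log Z_i-N_iD_i(0)\ \longrightarrow\ -\frac{k_i}{1-\rho_i}-d\,k_{3-i}\int_0^1\frac{u^{d-1}}{(1-\rho_iu^{d-1})^2}\,\mathrm du. \tag{21}
$$

This limit is linear in $k$.

*The common pool.* We have $Z=Z_1Z_2G$, where

$$
G=\int_{\mathbb R_+^c}\mathbb E\exp\Big(-\sum_sy_s+\rho_1H_1+\rho_2H_2\Big)\mathrm dy .
$$

Here $H_i$ is $N_i/\binom{M_i}d$ times the sum of the minima over all $d$-subsets of $E_i$ that meet the common pool. The common coordinates are $y$, and the dedicated coordinates are given by (20).

The subsets with exactly one common server contribute to $H_i$ the amount

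$$
\sum_{s=1}^c\sum_j\frac{N_i\binom{j-1}{d-2}}{\binom{M_i}d}\min\big(y_s,Y_{i,[j]}\big),
$$

and the coefficient here equals $\frac{d(d-1)}{N_i}\big[(j/N_i)^{d-2}+O(1/N_i)\big]$.

Let $\bar\xi_i=N_i^{-1}\sum_l\xi_{i,l}$. By (20), $N_i^{-1}\sum_jY_{i,[j]}\le C\bar\xi_i$ and $0\le\partial_{\rho_i}Y_{i,[j]}\le CY_{i,[j]}$. Among subsets with at least two common servers, $O(N_i^{d-3})$ have a given dedicated coordinate as their smallest dedicated one, and $O(1)$ have no dedicated server. These subsets therefore contribute $O\big((\bar\xi_i+\sum_sy_s)/N_i\big)$ to both $H_i$ and $\partial_{\rho_i}H_i$.

It follows that, for large $N_1$ and $N_2$, the exponential in $G$ and its $\rho_i$-derivatives are bounded by

$$
C\exp\Big(C\bar\xi_1+C\bar\xi_2-\tfrac12\sum_sy_s\Big).
$$

The derivatives exist for almost every $y$, and the exponential is locally Lipschitz in the loads. Every fixed exponential moment of $\bar\xi_i$ stays bounded as $N_i\to\infty$. Hence $G$ is eventually finite, which gives stability. The same bound allows us to differentiate under the integral and the expectation, and to pass to the limit.

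If $j/N_i\to u\in(0,1)$, then $Y_{i,[j]}$ and its $\rho_i$-derivative have variance $O(1/j)$. They converge in probability to $Q(u,\rho_i)$ and $\partial_\rho Q(u,\rho_i)$, where

$$
Q(u,\rho)=\int_u^1\frac{\mathrm dx}{x(1-\rho x^{d-1})}.
$$

Each term $\min(y_s,Y_{i,[j]})$ and its derivative are at most $Cy_s$, and $Q(u,\rho_i)=y_s$ for at most one $u$. Therefore $H_i\to\sum_s\eta(y_s,\rho_i)$ in probability, together with its $\rho_i$-derivative, where

$$
\eta(y,\rho)=d(d-1)\int_0^1u^{d-2}\min\big(y,Q(u,\rho)\big)\,\mathrm du .
$$

The limiting integral factorizes over the common servers. Thus $G\to J^c$ and $\partial_{\rho_i}G\to cJ^{c-1}\partial_{\rho_i}J$, where

$$
J=\int_0^\infty\exp\big(-y+\rho_1\eta(y,\rho_1)+\rho_2\eta(y,\rho_2)\big)\,\mathrm dy
$$

does not depend on $k$. So $\partial_{\rho_i}\log G\to(k_1+k_2)\,\partial_{\rho_i}\log J$. Adding (21) proves the lemma. ∎
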